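\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Mutual Information of Wide Noisy Sigmoidal Networks:\\ The Optimal Gaussian Initialisation at Large Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean field approximations suggest that the mutual information between the input and a deep layer of a random network is largest at the edge of chaos. We test this against the exact mutual information. Our networks have Gaussian inputs, weights and biases, a smooth sigmoidal activation with log-concave derivative such as $\tanh$, and Gaussian noise of variance $e^{-2\lambda}<1$ in each layer. The common width tends to infinity first, and then the depth $L$. When $L/\lambda\to\infty$, the largest information per neuron over all weight and bias variances is asymptotic to $\max\{4\lambda^2/L,H_*\}$, where $H_*>0$ is a universal constant, and the edge of chaos attains asymptotically at most a quarter of it. In this regime the optimal initialisation lies just inside the chaotic phase up to depth $4\lambda^2/H_*$, where it jumps to saturated networks with diverging weight variance. We also determine the scaling function of the information across the edge, and show that the edge is asymptotically optimal if $L\le1.24\lambda$ and is not if $L\ge4.94\lambda$.
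\end{abstract}

\section{Introduction}

Before it is trained, a deep neural network (DNN) is a random map, and the law of this map has a large influence on whether training succeeds. We consider the feed-forward DNN
\begin{equation}\label{eq:net}
\mathbf h^{(1)}=\mathbf W^{(1)}\mathbf X+\mathbf b^{(1)}+\mathbf n^{(1)},\qquad
\mathbf h^{(\ell)}=\mathbf W^{(\ell)}\phi(\mathbf h^{(\ell-1)})+\mathbf b^{(\ell)}+\mathbf n^{(\ell)},
\end{equation}
with input $\mathbf X\sim\mathcal N(\mathbf 0,\mathbf I_n)$, weight matrices of size $n\times n$, and independent entries
\begin{equation}
\mathbf W^{(\ell)}_{ij}\sim\mathcal N(0,\sigma_w^2/n),\qquad \mathbf b^{(\ell)}_i\sim\mathcal N(0,\sigma_b^2),\qquad \mathbf n^{(\ell)}_i\sim\mathcal N(0,\sigma_n^2),
\end{equation}
where $\sigma_w>0$, $\sigma_b\ge0$ and $\sigma_n=e^{-\lambda}\in(0,1)$. For a standard normal $Z$ put $\rho(q)=\E\phi(\sqrt qZ)^2$ and $p(q)=\E\phi'(\sqrt qZ)^2$. As $n\to\infty$ the entries of $\mathbf h^{(\ell)}$ have variance $q_\ell$, where
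\begin{equation}\label{eq:q}
q_1=\sigma_w^2+\sigma_b^2+\sigma_n^2,\qquad q_{\ell+1}=\sigma_w^2\rho(q_\ell)+\sigma_b^2+\sigma_n^2 .
\end{equation}
Once $q_\ell$ has settled at its limit $q^*$, each layer multiplies the squared size of a small perturbation, or of a backpropagated gradient, by $\chi=\sigma_w^2p(q^*)$ \cite{poole,schoenholz,pennington}. In the absence of noise the curve $\chi=1$ is the edge of chaos (EoC), which separates the ordered phase $\chi<1$ from the chaotic phase $\chi>1$.

Tanner and Ughi \cite{tanner} asked whether the EoC is also the best initialisation for the mutual information (MI). They derived a Gaussian lower bound on the MI and a mean field approximation of that bound. For $\phi=\tanh$ they observed a maximum near the point $(\sigma_w,\sigma_b)=(1,0)$ of the EoC. Here we study their question for the exact MI per neuron,
\begin{equation}\label{eq:iL}
i_L(\sigma_w,\sigma_b)=\lim_{n\to\infty}\frac1n I(\mathbf X;\mathbf h^{(L)}\mid\mathcal W),
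\end{equation}
where $\mathcal W$ collects the weights and biases. Throughout, $\phi$ is a \emph{sigmoid} in the following sense: it is odd and smooth, all its derivatives are bounded, $\phi(\infty)=1$, and $\phi'=e^{-\Psi}$, where $\Psi(0)=0$, $\Psi''(0)>0$, and $\Psi''$ is nonnegative and bounded. Examples are $\tanh x$ and $\operatorname{erf}(\sqrt\pi x/2)$. For a sigmoid, noise raises $q^*$ and lowers $\chi$, so the set $\{\chi\le1\}$ contains the usual EoC and ordered phase.

Our main contribution is the solution of this optimisation problem when $L\to\infty$ and $L/\lambda\to\infty$, which includes every fixed noise level. We prove that
\begin{equation}\label{eq:main}
\sup_{\sigma_w,\sigma_b}i_L=(1+o(1))\max\Big\{\frac{4\lambda^2}{L},\,H_*\Big\},\qquad
\sup_{\chi\le1}i_L=\frac{\lambda^2}{L}+o\Big(1+\frac{\lambda^2}{L}\Big),
\end{equation}
where $H_*\in[1/8,\log2]$ is the same for all sigmoids. The two terms of the maximum come from very different networks. The first is attained at $\sigma_w^2=1+\sqrt{12\lambda/L}$, $\sigma_b=0$. This point tends to $(1,0)$, yet it carries four times as much information as $(1,0)$ itself. The second is attained by saturated networks with $\chi\to\infty$, and the optimum jumps to them at depth $4\lambda^2/H_*$. The EoC is asymptotically optimal when $L\to\infty$ with $L\le1.24\lambda$, and it is no longer so once $L\ge4.94\lambda$.

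In Section \ref{sec:formula} we write $i_L$ as the difference of two least cost problems. In Section \ref{sec:depth} we solve them at large depth, uniformly in $(\sigma_w,\sigma_b)$, and arrive at Theorem \ref{thm:main}. In Section \ref{sec:compare} we compare the outcome with the mean field approximation.

\section{A Least Cost Formula for the MI}\label{sec:formula}

The MI between the layers of a DNN was proposed as a description of learning in \cite{shwartz}, and \cite{saxe,goldfeld} explained why noise is needed to make it meaningful. Its dependence on the initialisation was explored in \cite{abrol,tanner}. More recently, \cite{caesar} computed a shift of the EoC of order $1/n$ and measured a proxy for information along it, and \cite{matzberger} studied worst case recovery of the input of a random ReLU network. For recurrent networks, a mean field calculation in \cite{toyoizumi} found advantages on the chaotic side of the edge.

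At fixed depth, a replica formula for \eqref{eq:iL} was proposed in \cite{manoel,gabrie}. Under boundedness assumptions it was proved for one layer in \cite{barbier}, for two in \cite{gabrie}, and for any number by Chen and Xia \cite{chenxia}. Proposition \ref{prop:path} below is a reformulation of their theorem. Our contribution is its analysis as the number of variables grows with $L$.

Below, $U,V,Z$ are independent standard normal variables, logarithms are natural, $x_+=\max\{x,0\}$, and $c,C$ are positive constants that depend only on $\phi$ unless stated otherwise. For $0\le s\le q$ let
\[
\omega=\sqrt{q-s}\,V,\qquad h=\omega+\sqrt s\,U,\qquad S=\sigma_w\phi(h),\qquad Y=\sqrt u\,S+Z .
\]
Thus $h$ is a neuron of variance $q$, of which a part $s$ is unknown. Define
\begin{equation}\label{eq:KR}
K_q(s,u)=I(S;Y\mid V),\qquad R_q(s,t)=\sup_{u\ge0}\{K_q(s,u)-ut/2\},\qquad f_q(s)=\E\Var(S\mid V).
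\end{equation}
By \cite{gsv,gwsv},
\begin{equation}\label{eq:immse}
\partial_uK=\tfrac12\E\Var(S\mid Y,V),\qquad \partial_u^2K=-\tfrac12\E\big[\Var(S\mid Y,V)^2\big].
\end{equation}
Moreover, $K$ is concave and nondecreasing in $s$. This holds for any bounded activation with two bounded derivatives, also in the presence of independent internal noise \cite[Supporting Information]{barbier}. Hence $R_q(s,t)$ is nonnegative, nondecreasing in $s$ and nonincreasing in $t$, and it vanishes exactly when $t\ge f_q(s)$.

A \emph{path} is a sequence $s_1,\dots,s_L$ with $\sigma_n^2\le s_\ell\le q_\ell$. Its \emph{heights} are $x_\ell=\frac12\log(s_\ell/\sigma_n^2)\ge0$, and its \emph{step costs} are
\[
R_0=\sup_{u\ge0}\big\{\tfrac12\log(1+u\sigma_w^2)-\tfrac u2(s_1-\sigma_n^2)\big\},\qquad R_\ell=R_{q_\ell}(s_\ell,s_{\ell+1}-\sigma_n^2)\quad(1\le\ell<L).
\]
A step that arrives at $s_{\ell+1}=q_{\ell+1}$ is free, including for $\ell=0$.

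\begin{prop}\label{prop:path}
The limit \eqref{eq:iL} exists and equals $A-B$, where
\[
A=\min_{\rm paths}\Big\{\sum_{\ell=0}^{L-1}R_\ell+x_L\Big\},\qquad B=\min_{\rm paths}\Big\{\sum_{\ell=1}^{L-1}R_\ell+x_L\Big\}.
\]
\end{prop}

\begin{proof}
The minima exist by lower semicontinuity. We first state the result of \cite{chenxia}. Let the $n\times n$ matrices $\mathbf G_\ell$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, and let $\mathbf S_0\not\equiv0$ and $\mathbf a_\ell$ have bounded i.i.d.\ entries, all independent. Put $\mathbf S_\ell=\varphi_\ell(\mathbf G_\ell\mathbf S_{\ell-1}+\mathbf a_\ell)$, where $\varphi_\ell\not\equiv0$ is smooth and bounded with bounded derivatives, and put $r_\ell=\lim\E|\mathbf S_\ell|^2/n$. Then $J_\ell(u)=\lim n^{-1}I(\mathbf S_\ell;\sqrt u\,\mathbf S_\ell+\mathbf Z\mid\mathbf G_1,\dots,\mathbf G_\ell)$ exists, and
\begin{equation}\label{eq:cx}
J_\ell(u)=\min_{0\le t\le r_{\ell-1}}\{k_\ell(t,u)+J^*_{\ell-1}(t)\},\qquad J^*(t)=\sup_{u\ge0}\{J(u)-ut/2\}.
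\end{equation}
Here $k_\ell(t,u)=I(S';\sqrt uS'+Z\mid V)$ for $S'=\varphi_\ell(\sqrt{r_{\ell-1}-t}\,V+\sqrt t\,U+a_{\ell,1})$. This is \cite[Theorem 1.1]{chenxia} with equal widths. In the notation used there, the free energy is $-J_\ell-\frac12$ and $t=r_{\ell-1}-2z_2$, and the variables $(z_1,y_1)$ drop out by Fenchel duality because $k_\ell$ is concave and nondecreasing in $t$.

To include biases and unbounded variables we use a Wasserstein continuity estimate in the spirit of \cite{pw}. For square integrable vectors in $\mathbb R^n$,
\begin{equation}\label{eq:W}
|I(\mathbf S;\mathbf S+\mathbf Z)-I(\mathbf S';\mathbf S'+\mathbf Z)|\le(n\,\E|\mathbf S-\mathbf S'|^2)^{1/2}.
\end{equation}
Indeed, along the segment $\mathbf S_t$ from $\mathbf S$ to $\mathbf S'$, the derivative of the MI is $\E\langle\mathbf S'-\mathbf S,\E[\mathbf Z\mid\mathbf S_t+\mathbf Z]\rangle$. By Jensen's inequality, \eqref{eq:W} also holds for conditional MI.

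With $\mathbf S=\mathbf h^{(L)}-\mathbf n^{(L)}$ we have
\[
I(\mathbf X;\mathbf h^{(L)}\mid\mathcal W)=I(\mathbf S;\mathbf h^{(L)}\mid\mathcal W)-I(\mathbf S;\mathbf h^{(L)}\mid\mathbf X,\mathcal W).
\]
Let $\mathbf e=\mathbf 1/\sqrt n$ and $\mathbf G_\ell=\sigma_w^{-1}\mathbf W^{(\ell)}(\mathbf I-\mathbf e\mathbf e^\top)+(\sigma_b\sqrt n)^{-1}\mathbf b^{(\ell)}\mathbf e^\top$, or $\mathbf G_\ell=\mathbf W^{(\ell)}/\sigma_w$ if $\sigma_b=0$. These matrices have the required law, and
\[
\mathbf G_\ell(\sigma_w\mathbf v+\sigma_b\mathbf 1)=\mathbf W^{(\ell)}\mathbf v+\mathbf b^{(\ell)}+\langle\mathbf e,\mathbf v\rangle(\sigma_w\mathbf G_\ell-\mathbf W^{(\ell)})\mathbf e .
\]
The input $\mathbf v$ of any layer of \eqref{eq:net} has centred uncorrelated entries, since $\phi$ is odd. The last term therefore has bounded second moment.

For $\ell<L$ take $\varphi_\ell=\sigma_w\phi+\sigma_b$, and let $\mathbf a_\ell$ be $\mathbf n^{(\ell)}$ clipped to $[-M,M]$. Take $\varphi_L=M\tanh(\cdot/M)$ and $\mathbf a_L=\mathbf 0$. For the first MI let $\mathbf S_0=\sigma_w\mathbf X+\sigma_b\mathbf 1$ with $\mathbf X$ clipped. For the second let $\mathbf S_0=(\sigma_w^2+\sigma_b^2)^{1/2}\mathbf 1$, and choose $\mathbf G_1$ instead so that $\mathbf W^{(1)}\mathbf X+\mathbf b^{(1)}=(\sigma_w^2|\mathbf X|^2/n+\sigma_b^2)^{1/2}\mathbf G_1\mathbf 1$. Each $\mathbf G_\ell$ preserves the mean squared norm of an independent vector, and $\phi$ is Lipschitz. So in both cases $\E|\mathbf S_L-\mathbf S|^2/n\to0$ as $n\to\infty$ and then $M\to\infty$. By \eqref{eq:W}, each MI divided by $n$ tends to the corresponding $\lim_MJ_L(\sigma_n^{-2})$.

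As $M\to\infty$ we have $r_{\ell-1}\to q_\ell-\sigma_n^2$. By \eqref{eq:W}, $k_\ell(t,u)$ tends to $K_{q_\ell}(t+\sigma_n^2,u)$ for $\ell<L$ and to $\frac12\log(1+ut)$ for $\ell=L$, also along convergent sequences of arguments. If the concave functions $J_{\ell-1}(u)$, which are $O(\log(1+u))$ uniformly in $M$, converge pointwise, then $J^*_{\ell-1}$ converges locally uniformly on $t>0$. Its lower limit along $t\to0$ is at least the limiting value at $0$. Since $J^*$ is nonincreasing, \eqref{eq:cx} passes to the limit by induction. There $J_0^*=R_0$ for the first MI and $J_0^*=0$ for the second.

It remains to unroll \eqref{eq:cx}. Let $P(t)$ be the least cost of reaching $s_\ell=t+\sigma_n^2$, and suppose that $J_{\ell-1}(u)=\min_t\{P(t)+ut/2\}$, as duality gives for $\ell=1$. Then $P$ and $J_{\ell-1}^*$ have the same minimum after adding any nondecreasing affine function. The same holds after adding $k_\ell(\cdot,u)$, which is an infimum of such functions. So $P$ may replace $J^*_{\ell-1}$ in \eqref{eq:cx}. The duality $K_q(s,u)=\min_t\{R_q(s,t)+ut/2\}$ continues the induction, and the last layer contributes $x_L$.
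\end{proof}

\subsection{The Cost of One Layer}

Put
\[
g(q)=\tfrac12\log(\sigma_w^2p(q)),\qquad \kappa(q)=\E\phi'(\sqrt qZ)^4/p(q)^2,
\]
and write $g,\kappa,p$ for the values at $q^*$, so that $\chi=e^{2g}$. The function $\phi'$ is even, decreasing on $[0,\infty)$, and at most $\min\{1,Ce^{-c|x|}\}$. It follows that $p(q)$ is decreasing, that $p(q)\asymp1/\kappa(q)\asymp(1+q)^{-1/2}$, and that $|p'(q)|\le Cp(q)/(1+q)$. Also, $\kappa(q)$ is locally Lipschitz and $1\le\kappa(q)\le1/p(q)$, with $\kappa(q)=1$ only at $q=0$.

\begin{prop}\label{prop:q}
The sequence $q_\ell$ decreases to $q^*$, and $1+q^*\asymp1+\sigma_w^2+\sigma_b^2$. Moreover $d_\ell:=\log\frac{1+q_\ell}{1+q^*}\le C/\ell$, and hence $0\le g-g(q_\ell)\le C/\ell$.
\end{prop}

\begin{proof}
The function $\rho$ is increasing and less than $1$, so $q_\ell$ decreases. From $q^*\ge\sigma_w^2\rho(q^*)$ and $\rho(q)\ge cq/(1+q)$ we get $\sigma_w^2\le C(1+q^*)$. This gives the second claim and $d_1\le C$.

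With $h=\sqrt qZ$, the ratio $q\rho'(q)/\rho(q)=\E[h\phi(h)\phi'(h)]/\E\phi(h)^2$ is less than $1$, by strict concavity of $\phi$ on $(0,\infty)$. It equals $1-\Psi''(0)q+O(q^2)$ near $0$ and tends to $0$ at infinity. It is therefore at most $1-cq/(1+q)$, and so is the corresponding ratio for the map \eqref{eq:q}. Integrating against $dq/q$ over $[q^*,q_\ell]$ gives $\log(q_\ell/q_{\ell+1})\ge cd_\ell$. Hence
\[
d_\ell-d_{\ell+1}\ge\frac{q_{\ell+1}}{1+q_{\ell+1}}\,cd_\ell\ge(1-e^{-d_{\ell+1}})\,cd_\ell\ge c\,d_\ell d_{\ell+1},
\]
so that $1/d_{\ell+1}\ge1/d_\ell+c$.
\end{proof}

We next bound $K$ from both sides:
\begin{equation}\label{eq:sand}
\tfrac12\E\log\big(1+us\sigma_w^2e^{-Cs}\phi'(\omega)^2\big)\le K_q(s,u)\le\tfrac12\E\log\big(1+u\Var(S\mid V)\big)\le\tfrac12\E\log\big(1+us\sigma_w^2\E_U\phi'(h)^2\big).
\end{equation}
The first bound is the entropy power inequality together with $\E_U\Psi(h)\le\Psi(\omega)+Cs$. The second is the Gaussian maximum entropy bound, and the third is the Gaussian Poincar\'e inequality. Letting $u\to0$ gives
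\begin{equation}\label{eq:f}
s\,e^{2g(q)-Cs}\le f_q(s)\le s\,e^{2g(q)} .
\end{equation}
The function $f_q(s)=\lim_{u\to0}2K_q(s,u)/u$ is concave in $s$. It is also nonincreasing in $q$. Indeed, it equals $\frac12\sigma_w^2\E(\phi(\xi+\xi')-\phi(\xi-\xi'))^2$ for independent $\xi\sim\mathcal N(0,q-s/2)$ and $\xi'\sim\mathcal N(0,s/2)$, and the integrand decreases with $|\xi|$.

\begin{prop}\label{prop:step}
Let $0<s\le q$ and $t>0$. Put $R=R_q(s,t)$, $z=g(q)+\frac12\log(s/t)$ and $\zeta=\frac12\log(f_q(s)/t)$.
\begin{enumerate}
\item[(a)] $R\le\zeta_+^2\le z_+^2$.
\item[(b)] If $s\le4$, then $R\le Cp(q)z_+^2$. If also $z\le c$, then $R\le e^{C(s+z_+)}z_+^2/\kappa(q-s)$.
\item[(c)] If $0\le\theta\le p(q)$, then $R\ge\theta(z-Cs)-\frac14\kappa(q-s)(1+\theta/p(q))\theta^2$.
\item[(d)] If $\sigma_w,1/\sigma_w,q\le M$, then $\zeta\le C_M(\sqrt R+R)$.
\end{enumerate}
\end{prop}

\begin{proof}
In this proof $p=p(q)$.

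(a) By \eqref{eq:sand} and Jensen's inequality, $K\le\frac12\log(1+uf_q(s))$. For $\zeta\ge0$ this gives $R\le\zeta-\frac12(1-e^{-2\zeta})\le\zeta^2$. Finally $\zeta\le z$ by \eqref{eq:f}.

(b) We may assume $z>0$. The variable $D=\E_U\phi'(h)^2/p$ has mean $1$ and is at most $1/p$. Since $\E_U\phi'(h)^2\ge e^{-Cs}\phi'(\omega)^2$, its second moment $\bar\kappa$ is at least $e^{-Cs}\kappa(q-s)\ge c/p$. By \eqref{eq:sand} and $\log(1+x)\le x-x^2/(2+2x)$,
\[
R\le\tfrac12\sup_{w\ge0}\{\E\log(1+wD)-we^{-2z}\}\le\sup_{w\ge0}\Big\{wz-\frac{\bar\kappa w^2}{4(1+w/p)}\Big\}.
\]
For $z\le c$ the last bracket is positive only if $w/p\le Cz$. Hence $R\le(1+Cz)z^2/\bar\kappa$, which gives both claims.

Now let $z\ge c$. If $q\le8$, use (a). Otherwise $\omega$ has density at most $Cp$, and $D\le Ce^{-c|\omega|}/p$, so $\E\log(1+wD)\le Cp\log^2(2+w/p)$. Since $\log(2+w/p)\le2z+\log(2+we^{-2z}/p)$, the first supremum is at most $Cp(1+z^2)\le Cpz^2$.

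(c) Let $\nu=\theta\phi'(\omega)^2/p(q-s)$. Then $\nu\le\theta/p\le1$, $\E\nu=\theta$ and $\E\nu^2=\kappa(q-s)\theta^2$. The choice $u=\theta/t$ in \eqref{eq:sand} gives $R\ge\frac12\E\log(1+\nu e^{2z-Cs})-\theta/2$. The claim follows because, by concavity of the logarithm,
\[
\log(1+\nu e^x)\ge\nu x-(1-\nu)\log(1-\nu)\ge\nu x+\nu-\tfrac12\nu^2(1+\nu).
\]

(d) By \eqref{eq:immse} and \eqref{eq:f}, $|\partial_u^2K|\le\E(S-\sigma_w\phi(\omega))^4\le3\sigma_w^4s^2\le C_Mf_q(s)^2$. A Taylor expansion at $u=0$ gives $R\ge c_M(1-e^{-2\zeta})_+^2$, which settles bounded $\zeta$. For large $\zeta$, part (c) with $\theta=p$ gives $R\ge p(\zeta-C_M)$.
\end{proof}

\subsection{Two Estimates for Paths}

Let $P_m(s)$ and $Q_m(s)$ be the least values of $\sum_{\ell=0}^{m-1}R_\ell$ and of $\sum_{\ell=1}^{m-1}R_\ell$ over paths with $s_m=s$. Both are nonincreasing in $s$. Exchanging the initial parts of paths shows that
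\begin{equation}\label{eq:splice}
i_L\le P_m(s_m)-Q_m(s_m)\ \text{ on a path optimal for }B,\qquad i_L\ge P_m(s_m)-Q_m(s_m)\ \text{ on a path optimal for }A .
\end{equation}

\subsubsection{A lower bound}
In step $\ell$ we have $z=g(q_\ell)+x_\ell-x_{\ell+1}-\frac12\log(1-e^{-2x_{\ell+1}})$. Summing Proposition \ref{prop:step}(c), we obtain for $1\le j\le m\le L$ and $0\le\theta\le p(q_1)$ that
\begin{equation}\label{eq:tele}
\sum_{\ell=j}^{m-1}R_\ell\ge\theta(x_j-x_m)+\sum_{\ell=j}^{m-1}\Big[\theta\big(g(q_\ell)-Cs_\ell+\tfrac12e^{-2x_{\ell+1}}\big)-\tfrac14\kappa_\ell\theta^2\Big],
\end{equation}
where $\kappa_\ell=\kappa(q_\ell-s_\ell)(1+\theta/p(q_1))\le2/p(q_1)$. When $m=L$, the final cost $x_L$ absorbs the term $-\theta x_L$. Taking $u=1/s_1$ in $R_0$, and using $R_0\ge0$, gives in addition
\begin{equation}\label{eq:R0}
R_0\ge\theta(\lambda-x_1+\log\sigma_w-\tfrac12)\qquad(0\le\theta\le1).
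\end{equation}

\subsubsection{An upper bound}
The \emph{descent} to layer $m$ with parameters $M\ge2$ and $\eta\ge0$ is the path
\begin{equation}\label{eq:desc}
s_{m-k}=\min\{q_{m-k},\ (M+k)\sigma_n^2e^{2\eta k}\},\qquad 0\le k<m .
\end{equation}
Its step from layer $m-k$ is either free or has
\begin{equation}\label{eq:z}
z\le g+\eta+(M+k-2)^{-1}.
\end{equation}
Put $\lambda'=\lambda+\frac12\log q_1>0$. If $\eta\ge\lambda'/(m-1)$, then $R_0=0$ and at most $N=\lceil\lambda'/\eta\rceil$ steps are not free. Of these, at most $2+(\log Lq_1)_+/(2\eta)$ start from a value $s_\ell>1/L$. Finally, the path $s_\ell=q_\ell$ shows that $B\le A\le\lambda'$.

\section{Analytic Evaluation at Large Depth}\label{sec:depth}

In this section $L\to\infty$, and $\sigma_w,\sigma_b,\sigma_n$ may all depend on $L$. Our statements hold along every such sequence, which makes them uniform, and in the proofs we pass freely to subsequences. Put
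\[
\delta=\lambda/L+L^{-1/2},\qquad \cE=L\delta^2\asymp1+\lambda^2/L .
\]

\subsection{Bounded Variances}

By Proposition \ref{prop:step}, lowering the height by a small amount $\eta$ costs about $(g+\eta)_+^2/\kappa$. A path for $A$ must come down from height $\lambda$. A path for $B$ may do the same, or it may stay low and pay $g_+^2/\kappa$ per layer. This competition produces the scaling function
\[
\Phi(\tau)=\begin{cases}(1+\tau)_+^2,&\tau\le0,\\ 1+2\tau,&0\le\tau\le1,\\ (4\tau-\tau^2)_+,&\tau\ge1.\end{cases}
\]
It has $\Phi(0)=1$, and its unique maximum is $\Phi(2)=4$.

\begin{prop}\label{prop:scale}
If $\lambda/L\to0$ and $(\sigma_w,\sigma_b)$ stays bounded, then
\[
i_L=\frac{\lambda^2}{\kappa L}\,\Phi\Big(\frac{L\log\chi}{2\lambda}\Big)+o(\cE).
\]
\end{prop}

\begin{proof}
Constants may depend on the bound on $(\sigma_w,\sigma_b)$. The descent with $m=L$, $M=2$ and $\eta=\max\{g,\lambda'/(L-1)\}$ gives, by Proposition \ref{prop:step}(a),
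\begin{equation}\label{eq:apriori}
B\le A\le C\big(1+(1+\lambda)\max\{g,\delta\}\big).
\end{equation}
If $\lambda\to\infty$ and $L>\lambda^3$, the claim is that $i_L\to0$. By data processing this follows from the claim at depth $\lfloor\lambda^3\rfloor$. Three cases remain, and in the first two we must again show that $i_L\to0$.

\emph{Case 1: $g/\delta\to-\infty$.} The function $K_{q_\ell}(\cdot,u)$ is concave, vanishes at $0$ and is at most $u\chi s/2$, so its slope is at most $u\chi/2$. Hence $R_{q_\ell}(s+\Delta,t+\chi\Delta)\le R_{q_\ell}(s,t)$. Replace a path optimal for $B$ by $\min\{q_\ell,s_\ell+q_1\chi^{\ell-1}\}$. Then $R_0=0$ and no other step cost increases. Therefore $i_L\le\frac12\log(1+q_1e^{2g(L-1)+2\lambda})\to0$.

\emph{Case 2: $g/\delta\to+\infty$, or $\lambda$ is bounded and $g/\delta$ is bounded below.} Now $\sigma_w\ge1-o(1)$. Take a path optimal for $B$, and put $F_\ell=f_{q_\ell}(s_\ell)+\sigma_n^2$. With $\zeta_\ell$ the value of $\zeta$ in step $\ell$, we have $\frac12\log(F_\ell/s_\ell)\le(\zeta_\ell)_++x_{\ell+1}-x_\ell$. By Proposition \ref{prop:step}(d), the sum of the right side over $L/2\le\ell<L$ is at most $C(\sqrt{LB}+B)$. Since $B\le\lambda'=o(L)$, some $m\ge L/2$ has
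\[
F_m\le(1+\epsilon)s_m,\qquad\text{where }\epsilon=C\sqrt{(1+B)/L}\to0 .
\]
If $\lambda$ is bounded, then $s_m\ge\sigma_n^2$ is bounded below. If $g/\delta\to\infty$, then \eqref{eq:apriori} gives $\epsilon^2\le C(\delta^2+g\delta)=o(g^2)$, and \eqref{eq:f} gives $s_m\ge cg$. In both cases $\epsilon\log(q_1/s_m)\to0$ and $\log(q_1/s_m)=O(\log L)$.

Consider the path $s'_{m-k}=\min\{q_{m-k},s_me^{\epsilon k}\}$. It differs from $q_{m-k}$ only for $k<\epsilon^{-1}\log(q_1/s_m)=o(L)$, so it has $R_0=0$. Since $s'_\ell\ge s_m$ and $q_\ell\ge q_m$, the concavity and monotonicity of $f$ give $f_{q_\ell}(s'_\ell)+\sigma_n^2\le(1+\epsilon)s'_\ell$. A step that is not free therefore has
\[
t\ge e^{-\epsilon}s'_\ell-\sigma_n^2\ge f_{q_\ell}(s'_\ell)-2\epsilon s'_\ell\ge(1-C\epsilon)f_{q_\ell}(s'_\ell),
\]
and costs at most $C\epsilon^2$ by Proposition \ref{prop:step}(a). By \eqref{eq:splice}, $i_L\le P_m(s_m)\le C\epsilon^2+C\epsilon\log(q_1/s_m)\to0$.

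\emph{Case 3: $g=O(\delta)$, $\lambda\to\infty$ and $L\le\lambda^3$.} The last layers add a cost to both $A$ and $B$ which need not be $o(\cE)$. We cancel it by splicing. Call a sequence of points $(m,s_m)$ \emph{good} if $m/L\to1$, $x_m\to\infty$ and $x_m=o(L\delta)$.

\emph{Optimal paths pass through good points.} By \eqref{eq:apriori}, optimal paths for $A$ and for $B$ cost $O(\cE)$. Let $T=\lceil L\delta^{1/2}\rceil$ and $m\in[L-T,L]$. Let $j$ be the last index in $[m,L]$ with $s_j>1/L$, or $j=m$ if there is none. Then $x_m\le x_j+C\log L$. Applying \eqref{eq:tele} from $j$ to $L$ with $\theta=\delta^{3/4}$ gives
\[
C\cE\ge\theta(x_j-C-CT\delta)-CT\theta^2 .
\]
Hence $x_m\le C(L\delta^{5/4}+\log L)=o(L\delta)$, uniformly in $m$. If the heights on $[L-T,L]$ were bounded along a subsequence, then $s_\ell\to0$ there, and \eqref{eq:tele} with a small fixed $\theta$ would give a cost of order at least $T$. This is impossible since $T/\cE\to\infty$. So the highest point on $[L-T,L]$ is good.

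Put $\Lambda=4g\lambda$ if $gL\ge\lambda$, and $\Lambda=L(g+\lambda/L)_+^2$ otherwise. We claim that at good points
\begin{equation}\label{eq:PQ}
P_m(s_m)=\Lambda/\kappa+o(\cE),\qquad Q_m(s_m)=\min\{\Lambda,Lg_+^2\}/\kappa+o(\cE).
\end{equation}
Since $(\Lambda-Lg_+^2)_+=(\lambda^2/L)\Phi(gL/\lambda)$, the proposition then follows from \eqref{eq:splice}.

\emph{Lower bounds in \eqref{eq:PQ}.} Take any path to a good point. Let $0\le\theta=O(\delta)$ and $\beta=\theta g-\kappa\theta^2/4$. Suppose first that some $j\le m$ has $s_j>1/L$, and take the last such $j$. Then $x_j\ge\lambda-\frac12\log L$ and $\sum_{\ell=j}^{m}s_\ell\le C$. By Proposition \ref{prop:q}, replacing $g(q_\ell)$ and $\kappa_\ell$ by $g$ and $\kappa$ in \eqref{eq:tele} causes an error $O(\delta\log L+L\delta^3)=o(\cE)$. Hence
\begin{equation}\label{eq:high}
\sum_{\ell=1}^{m-1}R_\ell\ge\theta\lambda+(m-j)\beta-o(\cE).
\end{equation}
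If there is no such $j$, the same argument from layer $1$, and \eqref{eq:R0}, give
\begin{equation}\label{eq:low}
\sum_{\ell=1}^{m-1}R_\ell\ge\theta x_1+L\beta-o(\cE),\qquad \sum_{\ell=0}^{m-1}R_\ell\ge\theta\lambda+L\beta-o(\cE).
\end{equation}
Choose $\theta=4g/\kappa$ if $gL\ge\lambda$, and $\theta=2(g+\lambda/L)_+/\kappa$ otherwise. Then $\beta\le0$ and $\theta\lambda+L\beta=\Lambda/\kappa$. This bounds the sum in \eqref{eq:high} and the second sum in \eqref{eq:low} below by $\Lambda/\kappa-o(\cE)$. For the first sum in \eqref{eq:low} choose $\theta=2g_+/\kappa$, so that $L\beta=Lg_+^2/\kappa$.

\emph{Upper bounds in \eqref{eq:PQ}.} Use the descent with $M=e^{2x_m}\to\infty$ and $\eta=\max\{g,\lambda'/(m-1)\}=O(\delta)$. By \eqref{eq:z} and Proposition \ref{prop:step}(a), the steps that start above $1/L$ or from a layer $\ell\le\log L$ cost $O(\delta\log L+1/M)=o(\cE)$ in total. By Propositions \ref{prop:q} and \ref{prop:step}(b), each other step costs at most $(1+o(1))z_+^2/\kappa$. Minkowski's inequality, applied to the steps that are not free, gives
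\[
\sum z_+^2\le\big(\sqrt N(g+\eta)_++CM^{-1/2}\big)^2=\Lambda+o(\cE).
\]
Thus $Q_m\le P_m\le\Lambda/\kappa+o(\cE)$. Now use instead $\eta=0$ and $M=\min\{e^{2x_m},L\}$. This descent stays below $2L\sigma_n^2$, which is at most $1/L$ because $L\le\lambda^3$. The same estimate gives $Q_m\le Lg_+^2/\kappa+o(\cE)$.
\end{proof}

\subsection{Diverging Variances}

When $q^*$ is large, $\phi$ acts on most neurons as the sign function. For $\alpha,\alpha'\in[0,1]$ define $K^\circ(\alpha,u)$, $R^\circ(\alpha,\alpha')$ and $f^\circ(\alpha)$ as in \eqref{eq:KR}, with $S$ replaced by $\sgn(\sqrt{1-\alpha}\,V+\sqrt\alpha\,U)$. Then $f^\circ(\alpha)=\frac2\pi\arccos(1-\alpha)$. Also, $R^\circ(\alpha,0)$ is the entropy of this sign given $V$, and it tends to $0$ as $\alpha\to0$. We set
\begin{equation}\label{eq:Hstar}
H_*=\inf\Big\{\sum_{j=1}^kR^\circ(\alpha_j,\alpha_{j+1}):\ k\ge1,\ \alpha_j\in[0,1],\ \alpha_1=1,\ \alpha_{k+1}=0\Big\}.
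\end{equation}
One can think of $H_*$ as the entropy per neuron left in a very deep noiseless sign network, although we do not use this reading. A related exponent, for the merging of trajectories in threshold networks, was computed in \cite{bastolla}.

\begin{prop}\label{prop:sat}
We have $1/8\le H_*\le\log2$. Moreover:
\begin{enumerate}
\item[(a)] If $\lambda/L\to0$ and $\sigma_w+\sigma_b\to\infty$, then $i_L\le H_*+o(\cE)$. If also $\sigma_w^2/q^*\to0$, then $i_L=o(\cE)$.
\item[(b)] For any noise levels $\sigma_n\in(0,1)$, $\liminf i_L(L^2,0)\ge H_*$.
\end{enumerate}
\end{prop}

\begin{proof}
Clearly $H_*\le R^\circ(1,0)=\log2$. A sign has conditional variance at most $1$, so \eqref{eq:immse} gives $\partial_u^2K^\circ\ge-\partial_uK^\circ$, and hence $K^\circ\ge\frac12f^\circ(\alpha)(1-e^{-u})$. As $f^\circ$ is concave and increasing with $f^\circ(\frac12)=\frac23$, we get $K^\circ(\alpha,\frac12)\ge\frac14\min\{\alpha,\frac12\}$. Therefore $R^\circ(\alpha,\alpha')\ge\frac14(\min\{\alpha,\frac12\}-\min\{\alpha',\frac12\})$, and summing gives $H_*\ge1/8$.

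In both (a) and (b), Proposition \ref{prop:q} gives $q^*\to\infty$, $p(q_\ell)\asymp p\to0$, $\sigma_w^2\le Cq^*$ and $g\le C\log(1/p)$. By \eqref{eq:W},
\begin{equation}\label{eq:tosign}
K_q(s,u/\sigma_w^2)\to K^\circ(\alpha,u)\qquad\text{as }q\to\infty,\ s/q\to\alpha,
\end{equation}
locally uniformly in $u$. Both sides are at most $\frac12\log(1+u)$.

(a) Let $H=0$ if $\sigma_w^2/q^*\to0$, and $H=H_*$ otherwise. Fix $\epsilon>0$. We first show that for some fixed $k$,
\begin{equation}\label{eq:macro}
P_m(2)\le H+\epsilon+o(1)\qquad\text{uniformly in }m>k .
\end{equation}
Take a sequence in \eqref{eq:Hstar} of cost at most $H_*+\epsilon$, with $\alpha_1,\dots,\alpha_k>0$. Follow $s_\ell=q_\ell$ up to layer $m-k$, give $s_\ell/q_\ell$ the values $\alpha_1,\dots,\alpha_k$ on the layers $m-k,\dots,m-1$, and end at $s_m=2$. For $j<k$, the step from $\alpha_j$ has $t/\sigma_w^2\ge\alpha_{j+1}-o(1)$, because $q_{\ell+1}\ge\sigma_w^2\rho(q_\ell)$ and $\rho(q_\ell)\to1$. By \eqref{eq:tosign} it costs at most $R^\circ(\alpha_j,\alpha_{j+1})+o(1)$.

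The last step has $t\ge1$. Write $q=q_{m-1}$, and reveal both $\sgn h$ and whether $|h|\le q^{1/4}$, an event of probability at most $q^{-1/4}$. The chain rule gives
\[
K_q(\alpha_kq,u)\le R^\circ(\alpha_k,0)+o(1)+q^{-1/4}\log(1+u\sigma_w^2)+Cu\sigma_w^2e^{-cq^{1/4}}\le R^\circ(\alpha_k,0)+o(1)(1+u).
\]
So this step costs at most $R^\circ(\alpha_k,0)+o(1)$. If $\sigma_w^2/q^*\to0$, use the sequence $(1,\alpha_2,0)$ with $\alpha_2$ small. Its first step is then eventually free, because $f\le\sigma_w^2$. This proves \eqref{eq:macro}.

Let $\eta=\max\{g,2\delta\}$ and $2\sigma_n^2\le s\le2$. Follow \eqref{eq:desc} backwards from $s_m=s$, with the cap $q_{m-k}$ replaced by $2$, until it first reaches $2$. This takes at most $N'=\lceil\log(2/s)/(2\eta)\rceil$ steps. By \eqref{eq:z} and Proposition \ref{prop:step}(b), they cost at most $Cp(1+N'\eta^2)$. Since $p(1+\eta^2)\to0$,
\begin{equation}\label{eq:micro}
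P_m(s)\le H+\epsilon+o(1)+Cp\eta\log(2/s)\qquad\text{if }m-N'>k .
\end{equation}
Apply this with $m=L-1$ and $s=2\sigma_n^2$, for which $N'\le L/2+1$, and finish at $s_L=(1+p)\sigma_n^2$. The last step and $x_L$ together cost $O(p\log^2(1/p))$. Thus
\begin{equation}\label{eq:Asat}
A\le H+\epsilon+o(1)+C_1p\eta\lambda .
\end{equation}
The proof of \eqref{eq:macro} made no assumption on $\lambda$, and that of \eqref{eq:Asat} used only that $\delta$ is bounded.

If $g/\delta$ is bounded above, then $p\eta\lambda=o(\cE)$ and we are done. Suppose that $g/\delta\to\infty$, so that $\eta=g$. Put $\gamma=\min\{g,1\}$ and $\bar s=c\gamma$, with $c$ so small that $g(q_\ell)-C\bar s\ge g/2$ in \eqref{eq:tele} for $\ell\ge L/2$. If $\bar s<2\sigma_n^2$, then $\lambda\le\log(C/\gamma)$, so $pg\lambda\to0$ and \eqref{eq:Asat} suffices. Otherwise take a path optimal for $B$.

If $s_m\ge\bar s$ for some $m\ge L/2$, then \eqref{eq:splice} and \eqref{eq:micro} give $i_L\le P_m(\bar s)\le H+\epsilon+o(1)$. Here $N'=O(\sqrt L\log L)$, as $g\ge L^{-1/2}$. If there is no such $m$, then \eqref{eq:tele} on $[L/2,L]$ with $\theta=p(q_1)\gamma/2$ gives $B\ge cpg\gamma L$. This exceeds $C_1pg\lambda$, because $\gamma L/\lambda\to\infty$. Again $i_L\le H+\epsilon+o(1)$, and $\epsilon$ was arbitrary.

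(b) Here $p\asymp L^{-2}$. The path with $s_\ell=2\sigma_n^2$ for $\ell<L$ and $s_L=(1+p)\sigma_n^2$ gives $B\le CLp\log^2(1/p)\to0$. It remains to bound $A$ from below, and we may assume that it is bounded.

Take an optimal path, and put $\alpha_0=1$ and $\alpha_\ell=s_\ell/q_\ell$. Then $\alpha_L\to0$, since $x_L\le A$. Also $q_\ell/\sigma_w^2\to1$ uniformly in $\ell$. By \eqref{eq:tosign}, any sequence of steps with $(\alpha_\ell,\alpha_{\ell+1})\to(\alpha,\alpha')$ has
\begin{equation}\label{eq:lsc}
\liminf R_\ell\ge R^\circ(\alpha,\alpha').
\end{equation}
For $\ell=0$ this follows from $K^\circ(1,u)\le\frac12\log(1+u)$.

Call $\alpha_\ell$ a \emph{record} if it is smaller than all earlier values, and fix a small $\epsilon>0$. Since $f^\circ(\alpha)>\alpha$ on $(0,1)$, we have $R^\circ(\alpha,\alpha')>0$ whenever $\alpha\ge\alpha'$ and $\alpha'\in[\epsilon,1-\epsilon]$. By \eqref{eq:lsc} and compactness, the cost of reaching a record in $[\epsilon,1-\epsilon]$ is bounded away from $0$, so there are boundedly many such records. List them, followed by the first record below $\epsilon$. Along a subsequence the list converges to $\beta_1\ge\dots\ge\beta_k$, with $\beta_k\le\epsilon$. The step to each record starts at or above the previous record. By monotonicity and \eqref{eq:lsc},
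\[
\liminf A\ge R^\circ(1-\epsilon,\beta_1)+\sum_{j<k}R^\circ(\beta_j,\beta_{j+1})\ge H_*-R^\circ(1,1-\epsilon)-R^\circ(\epsilon,0).
\]
The last two terms tend to $0$ with $\epsilon$.
\end{proof}

\subsection{Depth Proportional to $\lambda$}

We need an expansion near $(1,0)$. Put $\mu=\Psi''(0)$ and $D_q=q\,\phi'(\sqrt qV)^2/\rho(q)$, with $D_0=1$. The Taylor series $\phi(x)=x-\mu x^3/6+\cdots$ gives, as $q\to0$,
\begin{equation}\label{eq:taylor}
\frac{q}{\rho(q)}=1+\mu q+O(q^2),\qquad \E D_q=1+\tfrac13\mu^2q^2+O(q^3),\qquad \E(D_q-1)^2=2\mu^2q^2+O(q^3),
\end{equation}
and $\E|D_q-1|^3=O(q^3)$. The fifth order coefficient of $\phi$ cancels in $\E D_q$.

\begin{prop}\label{prop:prop}
Let $\lambda/L\to y\in(0,\infty)$, and put $\Gamma_0=y-\frac12(1-e^{-2y})$.
\begin{enumerate}
\item[(a)] $\limsup i_L/L\le\Gamma_0$ for all initialisations with $\chi\le1$, and for all initialisations if $y\ge\frac12\log5$.
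\item[(b)] $i_L(1,0)/L\to\Gamma_0$.
\item[(c)] If $y<\frac12\log\frac32$, then $\liminf i_L(\sigma_w,0)/L>\Gamma_0$ for some fixed $\sigma_w>1$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) If $\sigma_w+\sigma_b\to\infty$, then \eqref{eq:Asat} gives $i_L=o(L)$. So let $\sigma_w\to\bar\sigma$ and $q^*\to\bar q$, and put
\[
D=\bar\sigma^2\phi'(\sqrt{\bar q}\,V)^2,\qquad \Gamma=\tfrac12\sup_{w\ge0}\{\E\log(1+wD)-we^{-2y}\}.
\]
Use the descent with $m=M=L$ and $\eta=(\lambda+C)/(L-1)$, where $C\ge\frac12\log q_1$. The steps that start above $1/L$ or from a layer $\ell\le\log L$ cost $O(\log L)$ in total, and $x_L=O(\log L)$. By \eqref{eq:sand} and bounded convergence, each other step costs at most $\Gamma+o(1)$. Hence $\limsup i_L/L\le\Gamma$. If $\chi\le1$, then $\E D\le1$, and $\Gamma\le\Gamma_0$ by Jensen's inequality.

For any initialisation, Gaussian integration by parts and the Cauchy--Schwarz inequality give
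\begin{equation}\label{eq:linear}
\sigma_w^2\big(\E\phi'(\sqrt{q^*}Z)\big)^2\le\sigma_w^2\rho(q^*)/q^*\le1,
\end{equation}
so $\E\sqrt D\le1$. Let $\psi(b)=\log(1+b^2)$ for $b\ge2$, and $\psi(b)=\log5+\frac45(b-2)$ for $0\le b\le2$. This function is concave and increasing. On $[0,2]$ the difference $\psi(b)-\log(1+b^2)$ starts at $\log5-\frac85>0$, increases up to $b=\frac12$, and then decreases to $0$. Hence $\E\log(1+wD)\le\psi(\sqrt w)$. If $e^{-2y}\le\frac15$, then $\psi(b)-b^2e^{-2y}$ is nondecreasing on $[0,2]$. Its supremum is then attained on $b\ge2$, and $\Gamma\le\Gamma_0$.

(b), (c) Fix a small $\bar q\ge0$, and take $\sigma_b=0$ and $\sigma_w^2=\bar q/\rho(\bar q)$, read as $1$ if $\bar q=0$. Since $q/\rho(q)$ is strictly increasing and $\sigma_n\to0$, we have $q^*\to\bar q$ and $D=D_{\bar q}$. Put
\[
w=e^{2y}-1,\qquad \gamma=\tfrac12\{\E\log(1+wD)-we^{-2y}\},\qquad \theta=\E\frac{wD}{1+wD}.
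\]
At $\bar q=0$ we have $\gamma=\Gamma_0<\theta y$, so $\gamma<\theta y$ for small $\bar q$. Take $u=we^{-2y}/t$ in \eqref{eq:sand}. The tangent at $x=0$ to the convex function $\log(1+wDe^x)$ gives
\[
R_\ell\ge\gamma+\theta(x_\ell-x_{\ell+1}-y)-\E\big|\log\big(\sigma_w^2e^{-Cs_\ell}\phi'(\sqrt{q_\ell-s_\ell}\,V)^2/D\big)\big|.
\]
The last term is bounded, and it is uniformly $o(1)$ when $s_\ell\le1/L$ and $\ell\ge\log L$. Sum from the last layer with $s_j>1/L$, or from layer $1$ using \eqref{eq:R0} if there is none. This yields $A\ge\theta\lambda+L(\gamma-\theta y)-o(L)=L\gamma-o(L)$. The descent with $\eta=0$ and $m=M=L$ gives $B\le Lg_+^2+o(L)$, where $g\to\frac12\log\E D$.

For $\bar q=0$ these bounds and (a) prove (b). For $\bar q>0$ put $v=1-e^{-2y}$. By \eqref{eq:taylor}, $(\log\E D)^2=O(\bar q^4)$, while
\[
2(\gamma-\Gamma_0)=\E\log(1+v(D-1))=\mu^2\bar q^2\,v(\tfrac13-v)+O(\bar q^3).
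\]
The hypothesis of (c) says that $v<\frac13$, so (c) follows for small $\bar q$.
\end{proof}

\subsection{The Optimal Initialisation}

Write $i_L^*=\sup_{\sigma_w,\sigma_b}i_L$, and call a sequence of initialisations \emph{asymptotically optimal} if $i_L/i^*_L\to1$.

\begin{theorem}\label{thm:main}
Let $\phi$ be a sigmoid. Let $L\to\infty$ with $\sigma_n=e^{-\lambda}\in(0,1)$ and $\lambda/L\to y\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $y=0$, then
\[
i_L^*=(1+o(1))\max\{4\lambda^2/L,\ H_*\},\qquad \sup_{\chi\le1}i_L=\lambda^2/L+o(1+\lambda^2/L).
\]
In particular $\sup_{\chi\le1}i_L\le(\frac14+o(1))\,i_L^*$.
\item[(ii)] If $y=0$ and $\limsup L/\lambda^2<4/H_*$, a sequence is asymptotically optimal if and only if $(\sigma_w,\sigma_b)\to(1,0)$ and $L\log\chi/\lambda\to4$. One such sequence is $\sigma_w^2=1+\sqrt{12\lambda/L}$, $\sigma_b=0$.
\item[(iii)] If $\liminf L/\lambda^2>4/H_*$, and in particular for fixed $\sigma_n$, every asymptotically optimal sequence has $\sigma_w\to\infty$ and $\chi\to\infty$. One such sequence is $\sigma_w=L^2$, $\sigma_b=0$.
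\item[(iv)] If $y\ge\frac12\log5$, then $(\sigma_w,\sigma_b)=(1,0)$ is asymptotically optimal. If $y<\frac12\log\frac32$, no sequence with $\chi\le1$ is asymptotically optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Along a subsequence, $(\sigma_w,\sigma_b)$ is either bounded or divergent. As $\kappa\ge1$ and $\Phi\le4$, Propositions \ref{prop:scale} and \ref{prop:sat}(a) give the upper bound on $i_L^*$. If $\chi\le1$, then $\Phi\le1$ in the bounded case. In the divergent case $\sigma_w^2\le1/p\le C\sqrt{q^*}$, so $i_L=o(\cE)$. This gives the second upper bound.

Proposition \ref{prop:sat}(b) gives $i_L^*\ge H_*-o(1)$. The other two lower bounds are needed only when $L=O(\lambda^2)$, and then $\sigma_n$ is smaller than any power of $1/L$. At $(1,0)$ we have $q^*-\rho(q^*)=\sigma_n^2$, so $q^*$ and $g$ are $O(\sigma_n)$. Proposition \ref{prop:scale} gives $i_L\sim\lambda^2/L$. For the sequence in (ii), the equation $\sigma_w^2\rho(q^*)/q^*=1-\sigma_n^2/q^*$ and \eqref{eq:taylor} give $\mu q^*\sim\sqrt{12\lambda/L}$. Hence $\kappa\to1$ and
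\[
\log\chi=\log\E D_{q^*}+\log(1-\sigma_n^2/q^*)\sim4\lambda/L,
\]
so that $i_L\sim4\lambda^2/L$.

(ii) Here $\cE\asymp\lambda^2/L$, and by Proposition \ref{prop:sat}(a) an asymptotically optimal sequence is bounded. By Proposition \ref{prop:scale}, a bounded sequence is asymptotically optimal exactly when $\kappa\to1$ and $L\log\chi/\lambda\to4$. The first condition means that $q^*\to0$. Since $\chi\to1$ and $\sigma_n\to0$, this is equivalent to $(\sigma_w,\sigma_b)\to(1,0)$.

(iii) Here $y=0$, $\cE$ is bounded and $i_L^*\to H_*$. Proposition \ref{prop:scale} excludes bounded subsequences, and Proposition \ref{prop:sat}(a) excludes those with $\sigma_w^2/q^*\to0$. So $\sigma_w^2\asymp q^*\to\infty$ and $\chi\asymp\sigma_w$. The example is Proposition \ref{prop:sat}(b).

(iv) For $y=0$ this follows from (i), and for $0<y<\infty$ from Proposition \ref{prop:prop}. Let $y=\infty$. Then $i_L\le\lambda+O(1)$, by $A\le\lambda'$ in the bounded case and by \eqref{eq:macro} with $m=L$ in the divergent case. For any fixed $y'>0$, data processing and Proposition \ref{prop:prop}(b) give $i_L(1,0)\ge i_{\lfloor\lambda/y'\rfloor}(1,0)\ge(1-1/(2y')-o(1))\lambda$. Now let $y'\to\infty$.
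\end{proof}

\section{Comparison with the Mean Field Approximation}\label{sec:compare}

The analytic expression of \cite{tanner} is determined by the share of the variance of $\mathbf h^{(L)}$ that is linear in $\mathbf X$. In mean field theory, each deep layer multiplies this share by the left side of \eqref{eq:linear}. For weak noise that factor is close to $1$ at $(1,0)$, and it tends to $2/\pi$ for saturated networks without bias. The same inequality \eqref{eq:linear} drives our proof that $(1,0)$ is asymptotically optimal for $L\le1.24\lambda$, so in that range the prediction of \cite{tanner} is correct. At greater depth a linear measure misses information that has been folded by the nonlinearity but not destroyed. The network $(L^2,0)$ loses a fixed fraction of its linear share in every layer, and still keeps at least $H_*-o(1)$ nats per neuron.

The value at $(1,0)$ can be checked against the known Lyapunov spectrum of products of Gaussian matrices, which is $\frac12\log(1-v)$ for $v\in[0,1]$ \cite{newman}. Adding up the precision left in each direction gives $\int_0^1(\lambda+\frac L2\log(1-v))_+\,dv$. This equals $L\Gamma_0$ with $y=\lambda/L$, and it is asymptotic to $\lambda^2/L$ when $\lambda/L\to0$, in agreement with Propositions \ref{prop:scale} and \ref{prop:prop}.

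Numerical work in \cite{abrol,tanner} suggested a nontrivial limit of the MI at large depth. With noise in every layer, Proposition \ref{prop:scale} shows that $i_L\to0$ for each fixed $(\sigma_w,\sigma_b,\sigma_n)$. The maximum over $(\sigma_w,\sigma_b)$, on the other hand, tends to $H_*$ at every fixed noise level. The jump to saturation needs little extra signal power on the scale set by the noise: when $L\asymp\lambda^2$, taking $\sigma_w=L^2$ changes $\log(\sigma_w/\sigma_n)$ only by a factor $1+o(1)$.

\section{Conclusion}

We have determined the largest MI per neuron of an infinitely wide, noisy sigmoidal DNN with Gaussian initialisation, and initialisations that attain it, when the depth tends to infinity and is much larger than $\lambda=\log(1/\sigma_n)$. The optimum has $\chi^L=\sigma_n^{-4+o(1)}$ below the depth $4\lambda^2/H_*$ and $\chi\to\infty$ above it. In both regimes the mean field gradients explode, so maximising the MI and stabilising the gradients are different design principles. Our results do not decide whether the EoC is optimal for $L/\lambda$ between $2/\log5$ and $2/\log\frac32$, and they do not cover depths that grow with the width or non-Gaussian weight ensembles.

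\end{document}
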